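# Sharp Lower Bounds for Inertial Fixed-Point Projection Neurodynamics With Predetermined Time Scaling, Damping and Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated projection neurodynamic approach of Zhao, He, Zhou and Huang has the rate $O(1/(t^2\beta(t)))$ with time scaling $\beta$. We determine how much of this rate survives when its auxiliary projected state is replaced by the classical fixed-point residual $\xi-P_\Omega(\xi-\lambda\nabla g(\xi))$ in a second-order equation. We consider convex objectives with $L$-Lipschitz gradient in arbitrary finite dimension, and predetermined schedules with $0\le\lambda\le2/L$ and nonnegative damping in the intrinsic time $\tau=\int\sqrt\beta$. For a given large horizon, the optimal worst-case error has order $1/\tau$ if $\lambda$ is constant, and order $1/(\tau\ln\ln\tau)$ if $\lambda$ may vary. For nondecreasing power scalings, $1/\tau$ is the square root of the accelerated rate. For these scalings, Nesterov damping and a constant positive step size make the worst-case error grow exponentially in $\tau$.**

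***Index Terms*—Constrained convex optimization, inertial projection neurodynamic approach, lower bound, projection operators, time scaling.**

## I. Introduction

Second-order dynamics are a standard model of acceleration. Su *et al.* [1] obtained the rate $O(1/t^2)$ from vanishing damping, and Attouch *et al.* [2] improved it to $O(1/(t^2\beta(t)))$ by time scaling. Krichene *et al.* [3] treated set constraints through a mirror state. Zhao *et al.* [4] reached the time-scaled rate for

$$\min g(\xi)\quad\text{s.t. } B\xi=c,\ \ \xi\in\Omega$$

with a system called APDPNA-S, which projects an auxiliary state onto $\Omega$.

A natural way to improve [4] would be to keep its rate while using the standard projection module. For $B=0$, $c=0$, this gives the inertial projection neurodynamic approach (IPNA)

$$\begin{cases}\ddot\xi+\gamma(t)\dot\xi+\beta(t)(\xi-p)=0\\ p(t)=P_\Omega\big(\xi(t)-\lambda(t)\nabla g(\xi(t))\big)\\ \xi(t_0)=\xi_0\in\Omega,\quad\dot\xi(t_0)=0.\end{cases}\tag{1}$$

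Without constraints, APDPNA-S with parameter $\alpha$ reduces to this equation with $\gamma=(2\alpha+1)/t$ and $\lambda=1$. The introduction of [4] asserts, without proof, that the fixed-point scheme does not accelerate effectively.

System (1) goes back to Antipin [5] and Attouch and Alvarez [6], and it underlies the network of He *et al.* [7]. Boţ and Csetnek [8] proved convergence for variable coefficients when $\gamma^2/\beta$ stays above a threshold. Ozaslan and Jovanović [9] obtained accelerated rates for quadratic or strongly convex objectives by evaluating the residual at an extrapolated point.

However, these sufficient conditions do not exclude a better tuning of (1). Non-acceleration results are known for the discrete heavy-ball method [10], [11] and for gradient descent with predetermined steps [12], [13]. Their obstruction comes from discretization, since the unconstrained flow does accelerate. Any obstruction for (1) must come from the constraint. We know of no earlier lower bound of this kind covering all schedules.

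Put $\tau=\int_{t_0}^{t_1}\sqrt{\beta(t)}\,dt$, where $t_1$ is the horizon. For smooth convex problems of unrestricted dimension, and predetermined schedules with $0\le\lambda\le2/L$ and $\gamma+\dot\beta/(2\beta)\ge0$, our contributions are as follows.

1) For every schedule and every $\tau\ge1$, a problem with polyhedral $\Omega$ keeps the error above a constant multiple of $1/(\tau\ln(e+\ln\tau))$ throughout $[t_0,t_1]$. For constant $\lambda$, the bound is a constant multiple of $1/\tau$.

2) Both orders are attained by horizon-dependent schedules. Thus a varying step size does accelerate (1), by exactly a factor of order $\ln\ln\tau$.

3) With Nesterov damping, a constant positive step size and a nondecreasing power scaling, the worst-case error grows exponentially in $\tau$.

Huber functions are classical worst-case examples [14], and chains of them appear in [13]. Building long-step schedules recursively is an idea of [15], [16]. The new ingredients are reflections that gain speed, a relay that carries the gain through arbitrary damping, and a composition rule that tolerates very inexact long steps.

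Section II collects preliminaries. Sections III and IV prove the lower and upper bounds, and Section V concludes.

## II. Preliminaries

### A. Problems and Schedules

*Definition 1:* The class $\mathcal C(L,D)$ consists of all triples $(g,\Omega,\xi_0)$, in any finite dimension, such that $g$ is convex with $L$-Lipschitz gradient, $\Omega$ is closed and convex, and $\xi_0\in\Omega$ is within distance $D$ of a minimizer $\xi^*$ of $g$ on $\Omega$. Write $g^*=g(\xi^*)$.

*Definition 2:* A schedule on $[t_0,t_1]$ is *admissible* if $\beta$ is positive and $C^1$, $\gamma$ is integrable, $\gamma+\dot\beta/(2\beta)\ge0$, and $\lambda$ is measurable with values in $[0,2/L]$. It may depend on $L$, $D$ and the horizon, but not otherwise on the problem.

If $\beta$ is nondecreasing, every integrable $\gamma\ge0$ is allowed. We assume $\tau\ge1$. Set $Q=1$ if $\lambda$ is constant, and otherwise $Q=\min\{\tau,\sup\lambda/\inf\lambda\}$, where division by zero gives $+\infty$. Define

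$$\chi=\ln(e+\ln Q).$$

In the time $\int\sqrt\beta$, the scaling becomes $1$ and the damping becomes $(\gamma+\dot\beta/(2\beta))/\sqrt\beta$. In the proofs we reuse $t,\gamma,\lambda$ for the transformed quantities and write

$$\ddot x+\gamma\dot x+x=p,\qquad\gamma\ge0,\quad t\in[0,\tau].\tag{2}$$

The map $P_\Omega(I-\lambda\nabla g)$ is nonexpansive, so solutions exist and are unique. The substitutions $(g,\lambda)\mapsto(g/L,L\lambda)$ and

$$(g,\Omega,x)\mapsto(v^2g(\cdot/v),\,v\Omega,\,vx),\qquad v>0\tag{3}$$

preserve (2). Hence we take $L=D=1$ in the proofs.

### B. Projection Inequalities

Let $\Pi x=P_\Omega(x-\nabla g(x))$ and $R(x)=x-\Pi x$. The map $R$ is $2$-Lipschitz and vanishes at minimizers. The forward-backward envelope [17] is

$$\Phi(x)=\min_{q\in\Omega}\Big\{g(x)+\langle\nabla g(x),q-x\rangle+\tfrac12\|q-x\|^2\Big\}.$$

The following facts are standard.

*Lemma 1:* For all $x,x'$ and $z\in\Omega$:

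i) $g(\Pi x)\le\Phi(x)\le g(z)+\langle R(x),x-z\rangle-\frac12\|R(x)\|^2$.

ii) $\Phi(x')\le\Phi(x)+\|x'-x\|(\|R(x)\|+\|x'-x\|)$.

iii) If $x'=x-\kappa R(x)$ with $0<\kappa\le1$, then $\Phi(x')\le\Phi(x)$ and $\|R(x')\|\le\|R(x)\|$.

*Proof:* The function minimized in $\Phi(x)$ is $1$-strongly convex, has minimizer $\Pi x$, and lies between $g(q)$ and $g(q)+\frac12\|q-x\|^2$. This gives i).

The function $\varphi=\frac12\|\cdot\|^2-g$ is convex with $1$-Lipschitz gradient. Testing $\Phi(x')$ with $q=\Pi x$ and using this convexity gives

$$\Phi(x')-\Phi(x)\le\langle\nabla\varphi(x')-\nabla\varphi(x),x'-\Pi x\rangle.$$

This proves ii). In iii), $x'-\Pi x$ is a nonpositive multiple of $x'-x$, so the right side is nonpositive. Finally, $\|R(x')\|\le\|x'-\Pi x\|+\|x-x'\|=\|R(x)\|$. ■

## III. Lower Bounds for IPNA With Time Scaling

Fix a sufficiently small absolute constant $\delta>0$. We take $g=\delta f/2$, where $f$ is convex with $3$-Lipschitz gradient. Then

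$$p=P_\Omega(x-\varepsilon\nabla f(x)),\qquad\varepsilon(t)=\delta\lambda(t)/2\in[0,\delta].$$

For $s\le t$, define

$$\Gamma(s,t)=\int_s^t\gamma,\qquad E(s,t)=\int_s^t\varepsilon,\qquad\Lambda(s,t)=\int_s^te^{-\Gamma(s,r)}dr,$$

$$m(s,t)=\int_s^t\varepsilon(r)e^{-\Gamma(r,t)}dr,\qquad M(s,t)=\int_s^tm(s,r)\,dr.$$

We call $E(s,t)$ the *mass* of $[s,t]$. A *landing interval* is an interval with mass $1$ and $\Gamma\le\delta$.

The quantity $M(0,t)$ is the distance travelled down a unit slope. If it is small, a shallow slope is already a hard problem. If it is large, we use the constraint to destabilize the system.

### A. The Building Blocks

Let $\psi_\sigma(z)=\int_0^z\min\{u_+,\sigma\}\,du$ for $0\le\sigma\le\infty$. A solution of

$$\ddot z+\gamma\dot z=-\varepsilon\psi_\sigma'(z)\tag{4}$$

is a concave function of the variable $\Lambda(s,\cdot)$. For finite $\sigma$, integration gives

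$$0\le z(s)+\dot z(s)\Lambda(s,t)-z(t)\le\sigma M(s,t).\tag{5}$$

*Lemma 2:* Let $[t^-,t]$ be a landing interval and $s\le t^-$. Let the data $z(s)>0$ and $\dot z(s)\ge0$ be bounded continuous functions of $\sigma\in[0,\infty)$, and put $Z=z(s)+\dot z(s)\Lambda(s,t)$. For some $\sigma$, the solution of (4) is positive on $[s,t)$, vanishes at $t$, and satisfies

$$\sigma\ge\frac Z{M(s,t)},\qquad e^{-\delta}\Big(\frac\sigma2-\dot z(s)e^{-\Gamma(s,t^-)}\Big)\le-\dot z(t)\le\sqrt{2\delta}\,Z.$$

*Proof:* We first show that an interval $(u,v)\subset[t^-,t]$ on which $0<z\le\sigma$ has mass $\mu\le1/4$. Suppose $\mu>0$ and use the variable $\theta=\Lambda(t^-,\cdot)$. Choose $u<u'<v'<v$ with $E(u,u')=E(v',v)=\mu/4$. Both end pieces have $\theta$-length at least $\mu/(8\delta)$. By positivity and concavity, $z_\theta/z\le8\delta/\mu$ at $u'$ and $-z_\theta/z\le8\delta/\mu$ at $v'$. Equation (4) gives $\frac d{dt}(-z_\theta/z)\ge\varepsilon$. Integrating over $[u',v']$ yields $\mu/2\le16\delta/\mu$, which proves the claim.

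For $\sigma=0$ we have $z(t)>0$. For $\sigma\ge\sup Z$ we have $z\le\sigma$, so the claim and concavity force $z(t)\le0$. By continuity, $z(t)=0$ for some $\sigma$. Concavity gives positivity on $[s,t)$, and (5) gives the bound on $\sigma$.

The set $\{z\ge\sigma\}$ is an interval. Its complement in $[t^-,t]$ therefore has mass at most $1/2$, and

$$-e^{\Gamma(t^-,t)}\dot z(t)\ge\sigma/2-\dot z(t^-)\ge\sigma/2-\dot z(s)e^{-\Gamma(s,t^-)}.$$

For the upper bound, let $F(r)=\dot z(s)e^{-\Gamma(s,r)}-\dot z(r)$. Then $F(s)=0$, $F\ge0$, $\dot F\le\delta Z$ and $\int_s^tF=Z$. Hence $F(t)^2\le2\delta Z^2$, and $-\dot z(t)\le F(t)$. ■

We assemble problems from *gates*. A gate has a time window, an input coordinate $a$, an output coordinate $b$, and possibly a spare coordinate $d$. It contributes at most one half-space to $\Omega$ and one term $\psi_\sigma(\ell)$ to $f$. Both involve only its own coordinates, and $\ell$ is affine with $\|\nabla\ell\|^2\le1.01$. The gate is *silent* at a point of its half-space where $\ell\le0$.

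In a *chain*, the windows are ordered and have disjoint interiors. Each output is the next input, and no other coordinates are shared. The first gate has no input and the last has no output. Gates of equal parity use disjoint coordinates, so $\nabla f$ is $3$-Lipschitz.

Define a candidate trajectory as follows. All coordinates start at rest, and all except the first output start at zero. During a window, the coordinates of that gate solve (2) with only its own half-space and term. Every other coordinate *coasts*, meaning that $p_i=x_i$ and $\ddot x_i+\gamma\dot x_i=0$. Our gates will have two properties.

**(G1)** During the window, in both $x$ and $p$, the input is at least its entry value and the output is at most its exit value. The input enters with positive velocity and leaves with nonnegative velocity. The output leaves with positive velocity.

**(G2)** Outside its window, the gate is silent at both $x$ and $p$.

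Under (G2), the candidate is the true solution. Indeed, only the active term contributes to $\nabla f(x)$. The projection onto the active half-space lies in $\Omega$, so it is also the projection onto $\Omega$.

To verify (G2), we use a consequence of (G1) for the neighboring gates. In both $x$ and $p$, the input is at most its entry value before the window, and the output is at least its exit value after it.

The *gain* is the output velocity at exit divided by the input velocity at entry. Coasting over $[s,t]$ has gain $e^{-\Gamma(s,t)}$. By translation and (3), it suffices to construct a gate for entry value zero and any one positive entry velocity.

*Lemma 3 (Amplifier):* If $\Gamma(s,s+4)\le\delta$, there is a gate with window $[s,t]\subset[s,s+4]$ and gain at least

$$\exp\big(E(s+1,s+2)/400-\Gamma(s,t)\big).$$

Its input ends at rest. In both $x$ and $p$, the input advances by at most $13$ times the entry velocity.

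*Proof:* Take $s=0$. For $q\in[1/2,2]$, introduce orthonormal coordinates $(h,u)$ by

$$a=\frac{h+qu}{\sqrt{1+q^2}},\qquad b=\frac{u-qh}{\sqrt{1+q^2}}.$$

The entry point is the origin, with $(\dot h,\dot u)=(1,q)$. Use the half-space $h\le0$ and the term $\frac12\ell_+^2$, where $\ell=h-u/10$. While $h,u\ge0$, we have $\ell_+\le h$. Thus $p=(0,u+\varepsilon\ell_+/10)$ and

$$\ddot h+\gamma\dot h+h=0,\qquad\ddot u+\gamma\dot u=\varepsilon\ell_+/10.\tag{6}$$

The projection has erased the normal part of the gradient and kept its tangential part. This is the source of the gain.

By Grönwall's inequality, the solution $h$ of (6) is within $O(\delta)$ of $\sin$ in $C^1[0,4]$. Its first positive zero $t$ lies in $(3,4)$, and $h\ge0.8$ on $[1,2]$. Differentiating $h^2+\dot h^2$ shows that this quantity is at most $1$ and that $\rho=-\dot h(t)\in[e^{-\Gamma(0,t)},1]$.

On $[0,t]$ we have $1/4\le\dot u\le3$, so $\ell\ge0.2$ on $[1,2]$. Consequently,

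$$\dot u(t)=e^{-\Gamma(0,t)}(q+J),\qquad E(1,2)/50\le J\le\delta.$$

The continuous function $q\dot u(t)-\rho$ is negative at $q=1/2$ and positive at $q=2$. Choose a zero. Then $\dot a(t)=0$, the gain is $\rho/q$, and

$$(\rho/q)^2=\rho\dot u(t)/q\ge e^{-2\Gamma(0,t)}\big(1+E(1,2)/100\big).$$

This gives the stated gain.

For $r\in[0,t]$ we have $h(r)\le t-r$, so $\varepsilon\ell_+/10\le u(t)-u(r)$. Hence $x(r)$ and $p(r)$ lie in $[0,1]\times[0,u(t)]$, where $u(t)\le12$. This proves (G1) and the bound on the input.

Before the window, the points have the form $-\vartheta(1,q)$ with $\vartheta\ge0$. After it, they have the form $(0,u(t))+\vartheta(-q,1)$. In both cases $h\le0$ and $\ell\le0$, which is (G2). ■

Now let $\Gamma(r,s)\le\delta$ and $E(r,s)\ge1$. Start one amplifier at $r$. Start further ones at the times $r+j$, for integers $4\le j\le s-r-4$ in one residue class modulo $4$. Over all four classes, the intervals $[r+j+1,r+j+2]$ cover $[r+5,s-3]$. For the best class, the total gain over $[r,s]$, including coasting, is therefore at least

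$$\exp\Big(\frac{E(r,s)-8\delta}{1600}-\delta\Big)\ge\frac12e^{E(r,s)/1600}.\tag{7}$$

Heavy damping could destroy this gain. The next gate stores it as a displacement.

*Lemma 4 (Relay):* Let $\Gamma(s,s+9)\le\delta$, and let $[t^-,t]$ be a landing interval with $t^-\ge s+9$. Suppose an amplifier starts at $t$. Then either coasting or a single gate on $[s,t]$ has gain at least $\nu/10$, where $\nu=\Lambda(s,t)/M(s,t)$.

*Proof:* Put $s'=s+9$. If $e^{-\Gamma(s',t^-)}\ge\nu/9$, coasting has gain at least $e^{-2\delta}\nu/9\ge\nu/10$. Assume the opposite inequality.

Take entry velocity $1$ and write $z=-b$. Use the half-space $a-d-z\le0$ and the term $\psi_\sigma(z)$. With $y=z-\varepsilon\psi'_\sigma(z)$ and $N=(a-d-y)_+/3$, we have $p=(a-N,d+N,y+N)$ in the coordinates $(a,d,z)$. Thus

$$\ddot a+\gamma\dot a=-N,\qquad\ddot d+\gamma\dot d=N,\qquad\ddot z+\gamma\dot z=N-\varepsilon\psi'_\sigma(z).$$

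For $\gamma=\varepsilon=0$, the solution at elapsed time $r\le\pi$ is $a=(2r+\sin r)/3$, $d=z=(r-\sin r)/3$. Afterwards its velocity is $(1/3,2/3,2/3)$. By Grönwall's inequality, the true positions and velocities differ from these by $O(\delta)$ on $[s,s']$, uniformly in $\sigma$. Hence $\dot a>0$ there, and at $s'$,

$$4\le z\le6,\qquad\tfrac12\le\dot z\le1,\qquad d-a\ge\tfrac12,\qquad\dot d-\dot a\ge\tfrac14.\tag{8}$$

On $[s,s']$ we have $d\ge0$ because $N\ge0$. Also $\ddot z+\gamma\dot z+\kappa z=N$ for a function $0\le\kappa\le\delta$. The impulse response of this linear equation starts at zero and has derivative $1+O(\delta)$ on this interval, so $z\ge0$. Therefore $y\ge0$ and $N\le a/3$, and the $a$- and $z$-coordinates of $x$ and $p$ are nonnegative.

After $s'$, (8) shows that $N=0$ as long as $z\ge0$. So $a$ and $d$ coast, and $z$ solves (4). Choose $\sigma$ by Lemma 2, starting from $s'$. Since $\Lambda(s,t)\le9+\Lambda(s',t)$, (8) gives

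$$\tfrac49\Lambda(s,t)\le Z\le12\,(d-a)(t).$$

Thus $\sigma\ge4\nu/9$, and the gain is at least $e^{-\delta}(2\nu/9-\nu/9)\ge\nu/10$. Property (G1) follows as well.

Before the window, $a\le0=d=z$, so the gate is silent. After it, Lemmas 2 and 3 give

$$0\le b\le13\sqrt{2\delta}\,Z\le Z/12\le d-a$$

in both $x$ and $p$. This proves (G2). ■

### B. Arbitrary Admissible Schedules

*Lemma 5:* There are absolute constants $A_0\ge16$ and $c_0>0$ with the following property. Let $S\le S'\le\tau$, $A\ge A_0\chi$ and $M(0,S)\ge A\tau$. Then some chain has $x(0)\in\Omega$, a zero $x^*\in\Omega$ of $f$ with $\|x(0)-x^*\|=1$, and

$$\min\{f(x(t)),f(p(t))\}\ge\frac{e^{c_0A}}{16M(0,S')},\qquad t\in[S,S'].$$

*Proof:* Write $m(t)=m(0,t)$, $M=M(0,S)$ and $\bar\varepsilon=\sup\varepsilon$.

*1) Choice of a level.* For some $K\in\{A/2,A,2A,\dots\}$, the compact set $U=\{t\le S:K\le m(t)\le2K\}$ has measure

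$$|U|\ge M/K^2.$$

Otherwise $M=\int_0^Sm<AS/2+\sum_K2M/K\le M/2+8M/A\le M$.

Put $u_0=0$ and $u_1=\min U$. Let $u_{j+1}$ be the first point of $U$ after $u_j$ with $\Gamma(u_j,u_{j+1})\ge2$. This process ends at some $u_J$, and we put $u_{J+1}=S$. For $1\le j\le J$, let

$$l_j=|U\cap[u_j,u_{j+1}]|,\qquad w_j=\max\{l_j,K/\bar\varepsilon\}.$$

Then $\sum l_j=|U|$, and $\Gamma(u_j,\cdot)\le2$ on $U\cap[u_j,u_{j+1})$.

*2) Intervals for amplification.* Since $m(0)=0$, and $\Gamma(u_{j-1},u_j)\ge2$ for $j\ge2$,

$$m(u_{j-1},u_j)=m(u_j)-e^{-\Gamma(u_{j-1},u_j)}m(u_{j-1})\ge K/2.$$

Cut $[u_{j-1},u_j]$ from right to left into cells numbered $i=0,1,\dots$. Each has $\Gamma=\delta$, except that the last has $\Gamma\le\delta$. Their masses satisfy $\sum k_ie^{-i\delta}\ge K/2$. Hence some cell $i$ has mass

$$k\ge c_1Ke^{i\delta/2},\qquad c_1=(1-e^{-\delta/2})/2.$$

For large $A_0$ we have $c_1K\ge3$. Split this cell at $r_j<s_j$ into pieces of masses $1$, $k-2$ and $1$. The first is a landing interval. The second provides the gain $G_j=\frac12e^{(k-2)/1600}$ by (7). The third has length at least $1/\bar\varepsilon\ge9$. Since $e^{-i\delta}\ge k^{-2}$,

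$$\Lambda_j:=\Lambda(s_j,u_{j+1})\ge\max\{e^{-\delta}/\bar\varepsilon,\ e^{-\delta-i\delta-2}l_j\}\ge\frac{w_j}{e^3k^2K}.$$

As $k\ge c_1K$, there is an absolute $c_2>0$ such that, for large $A_0$,

$$G_j\Lambda_j\ge e^{c_2K}w_j.\tag{9}$$

*3) Choice of a length scale.* Clearly $l_j\le\tau$. If $l_j>0$, evaluating $m$ at the supremum of $U\cap[u_j,u_{j+1})$ gives $e^{-2}l_j\inf\varepsilon\le2K$. Thus $1\le w_j\bar\varepsilon/K\le15Q$, and the numbers $w_j$ occupy at most $N=5+\log_2Q$ dyadic ranges.

Keep the range and the parity of $j$ with the largest sum of $w_j$. If $n$ indices remain and $w$ is their smallest $w_j$, then

$$nw\ge\frac{|U|}{4N}\ge\frac M{4NK^2}.\tag{10}$$

The corresponding intervals $[u_{j-1},u_{j+1}]$ have disjoint interiors. Relabel the retained $r_j,s_j,G_j,\Lambda_j$ by $1,\dots,n$, and put $s_0=0$.

*4) The chain.* The first gate has window $[0,r_1]$, no constraint, and the term $\psi_\sigma(z)$, where $z=-b$ and $z(0)=1$. By Lemma 2, its exit velocity is at least $1/(10M(0,r_1))$. It is silent afterwards because $b\ge0$.

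Use amplifiers on each $[r_j,s_j]$ and Lemma 4 on each $[s_j,r_{j+1}]$. Let $v$ be the output velocity at $s_n$, and put $Z=v\Lambda(s_n,S)$. Since $m(s,t)\le m(t)$, we have $\sum_jM(s_{j-1},r_j)\le M$. The arithmetic-geometric mean inequality, (9) and (10) give

$$Z\ge\prod_{j=1}^n\frac{G_j\Lambda_j}{10M(s_{j-1},r_j)}\ge\Big(\frac{e^{c_2K}nw}{10M}\Big)^n\ge\Big(\frac{e^{c_2K}}{40NK^2}\Big)^n\ge e^{c_2K/2}.$$

The last step holds for large $A_0$, because $\ln N=O(\chi)$ and $K\ge A_0\chi/2$.

The last gate has window $[s_n,S']$, no constraint, and the term $\psi_\sigma(z)$. Here $z$ is the input minus its entry value, and $\sigma=Z/(4M(0,S'))\le Z/4$. By (5), $z\ge3Z/4$ on $[S,S']$. By concavity, $z\ge0$ on the whole window, in $x$ and hence in $p$, so the previous gate stays silent.

On $[S,S']$, this coordinate is at least $Z/2$ in both $x$ and $p$. Both values of $f$ are therefore at least $\sigma Z/4=Z^2/(16M(0,S'))$. Take $c_0=c_2/2$.

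Finally, all gates are silent at $x^*=x(r_1)=0$. The point $x(0)$ is feasible and lies at distance $1$ from it. ■

*Theorem 1:* There is an absolute constant $c_*>0$ such that, for every admissible schedule with $\tau\ge1$, some problem in $\mathcal C(L,D)$ satisfies

$$\min\{g(\xi(t)),g(p(t))\}-g^*\ge\frac{c_*LD^2}{\tau\chi}\qquad\text{for all }t\in[t_0,t_1].$$

For this problem, $\Omega$ is a polyhedron and $\nabla g(\xi^*)=0$. Here $\chi=1$ for constant $\lambda$, and $\chi\le\ln(e+\ln\tau)$ always.

*Proof:* Put $A=A_0\chi$. Let $S_j$, $0\le j\le J$, be the first times in $[0,\tau]$ at which $M(0,\cdot)$ equals $2^jA\tau$, for all levels that are reached. Set $S_{J+1}=\tau$, with $J=-1$ if no level is reached.

For $[0,S_0]$, take the unconstrained scalar problem $f=\psi_\sigma(z)$ with $z(0)=1$ and $\sigma=1/(4A\tau)$. By (5), $z\ge3/4$ there, so both values of $f$ are at least $1/(16A\tau)$. Scale this problem by $2^{-1/2}$ using (3).

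For $[S_j,S_{j+1}]$, apply Lemma 5 with $2^jA$ in place of $A$, and scale by $2^{-(j+2)/2}$. On this interval, both values are at least

$$\frac{e^{c_02^jA}}{128\cdot4^jA\tau},$$

which is at least an absolute constant times $1/(A\tau)$.

Take the product of these finitely many sets and the sum of the objectives. The dynamics decouple, and all summands are nonnegative. The squared initial distance to the zero of the sum is at most $1$. Multiplying the objective by $\delta/2$ finishes the proof. ■

*Corollary 1:* Let $\gamma(t)=\alpha/t$ and $0\le t\dot\beta(t)\le\eta\beta(t)$, with $t_0>0$ and $\alpha,\eta\ge0$. Let $\lambda\in(0,2/L]$ be constant. There are $c_3,\tau_0>0$, depending only on $\alpha$, $\eta$ and $\lambda L$, such that for every horizon with $\tau\ge\tau_0$, some problem in $\mathcal C(L,D)$ has

$$\min\{g(\xi(t_1)),g(p(t_1))\}-g^*\ge LD^2e^{c_3\tau}.$$

*Proof:* Since $\int_{t_0}^t\sqrt\beta\le t\sqrt{\beta(t)}$, the damping at intrinsic time $r$ is at most $(\alpha+\eta/2)/r$. Hence

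$$\tau^2\ge M(0,\tau)\ge M(\tau/2,\tau)\ge2^{-\alpha-\eta/2}\varepsilon\tau^2/8.$$

Apply Lemma 5 with $S=S'=\tau$ and $A=M(0,\tau)/\tau$. ■

*Remark 1:* For $\beta=t^\eta$ with $\eta\ge0$ and constant $\lambda$, Theorem 1 gives the order $t_1^{-(\eta+2)/2}$. Our problems satisfy $g(\xi_0)-g^*\le LD^2/2$. Thus [4, Theorem 3], with $\alpha\ge\eta+2$ and $y(t_0)=\xi_0$, gives APDPNA-S the rate $O(t_1^{-(\eta+2)})$ uniformly on the same problems. This compares the two systems at equal time scaling and says nothing about the cost of discretizing them. The lower bound also applies to any primal-dual extension that reduces to (1) when $B=0$, $c=0$.

## IV. Schedules Attaining the Lower Bounds

We use three operations in (2):

- A *run* has $\gamma=0$ and $\lambda=1$.
- A *glide* has $\gamma=\lambda=0$.
- A *stop* lasts one time unit, keeps the position and resets the velocity to zero.

Stops will be replaced by finite damping at the end. A *block* is a finite sequence of operations that starts at rest and ends with a stop.

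*Definition 3:* A block $x\mapsto x^+$ has *type* $(H,w)$ if, for every problem with $L=1$, every $x$ and every $z\in\Omega$,

$$2H\big(g(\Pi x^+)-g(z)\big)+\|x^+-z\|^2+w^2\|R(x^+)\|^2\le\|x-z\|^2.\tag{11}$$

### A. Short Steps, Long Steps and Their Composition

*Lemma 6:* There is a block $\mathcal B_0$ of type $(8,2)$ that has no glides.

*Proof:* Run for time $\sqrt{2\kappa}$ from rest at $x$, then stop. Put $r=\|R(x)\|$. For small $\kappa$, we have $x(t)=x+O(\kappa r)$ and $R(x(t))=R(x)+O(\kappa r)$, with absolute constants. Also $x^+=x-\kappa\bar R$, where $\bar R$ is a weighted mean of $R(x(t))$. Thus $x^+=x-\kappa R(x)+O(\kappa^2r)$, and Lemma 1 ii), iii) give

$$\Phi(x^+)\le\Phi(x)+O(\kappa^2r^2),\qquad\|R(x^+)\|\le(1+O(\kappa^2))r.\tag{12}$$

Averaging Lemma 1 i) at $x(t)$, and using ii), gives

$$\langle\bar R,x-z\rangle\ge\Phi(x)-g(z)+\tfrac12r^2-O(\kappa r^2).$$

Consequently,

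$$2\kappa(\Phi(x)-g(z))+\|x^+-z\|^2+\kappa(1-O(\kappa))r^2\le\|x-z\|^2.\tag{13}$$

Repeat this $n$ times with $\kappa=8/n$, obtaining points $x_i$ with residual norms $r_i$. By (12), $\Phi(x_i)\ge\Phi(x_n)-O(\kappa^2)\sum_{j<n}r_j^2$ and $r_n\le(1+O(\kappa))r_i$. Summing (13) yields

$$16(\Phi(x_n)-g(z))+\|x_n-z\|^2+8(1-O(\kappa))r_n^2\le\|x_0-z\|^2.$$

Fix $n$ large and use $g(\Pi x_n)\le\Phi(x_n)$. ■

Let $K\ge2$ and $G=e^{2K}$. A *jump of length* $h\ge K^2/2$ is a run of duration $K$, a glide of duration $l=h/K-K/2$, and a stop. Its duration is at most $3h/K$. A jump of length zero is the empty operation.

*Lemma 7:* A jump satisfies, for all $z\in\Omega$,

$$2h\big(g(\Pi x)-g(z)\big)+\|x^+-z\|^2\le\|x-z\|^2+8G^2h^2\|R(x)\|^2.\tag{14}$$

*Proof:* Assume $h>0$ and put $r=\|R(x)\|$. During the run, Grönwall's inequality bounds both $\|x(t)-x\|$ and $\|R(x(t))\|$ by $r\cosh(\sqrt2t)\le Gr$. By Lemma 1 i),

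$$\langle R(x(t)),x-z\rangle\ge g(\Pi x(t))-g(z)-G^2r^2,$$

$$g(\Pi x)-g(\Pi x(t))\le\langle R(x),x-\Pi x(t)\rangle\le2Gr^2.$$

Moreover,

$$x(K)+l\dot x(K)=x-\int_0^K(K+l-t)R(x(t))\,dt=x-h\bar R,$$

where $\bar R$ is a weighted mean. Hence $\|\bar R\|\le Gr$ and $\langle\bar R,x-z\rangle\ge g(\Pi x)-g(z)-3G^2r^2$.

During the glide, $\|\dot x\|^2+\operatorname{dist}(x,\Omega)^2$ is conserved, and $\langle x-P_\Omega x,x-z\rangle\ge0$. Since $\operatorname{dist}(x(K),\Omega)\le Gr$,

$$\frac{d^2}{dt^2}\|x(t)-z\|^2\le2\|\dot x(K)\|^2+2G^2r^2.$$

Integrating twice gives $\|x^+-z\|^2\le\|x-h\bar R-z\|^2+l^2G^2r^2$. Expand the square and use $6h+h^2+l^2\le8h^2$. ■

*Lemma 8:* Let two blocks have types $(H_1,w_1)$ and $(H_2,w_2)$, with $w_1,w_2\ge2$. Insert a jump of length $h\le w_1/(7G)$ between them, and assume $\rho=(H_1+h)/H_2\le1$. The combined block has a type $(H,w)$ with $H=(1+\rho)H_2$ and

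$$\frac{w^2}H\ge\frac{w_2^2}{H_2},\qquad\frac wH\ge\frac{w_2}{H_2}\exp\Big(-2\rho^2-\frac{2\rho}{w_2}\Big).\tag{15}$$

*Proof:* Denote the successive points by $x,x_1,x_2,x_3$. Put $q_i=\Pi x_i$, $r_i=\|R(x_i)\|$ and $Y=8G^2h^2$. By (11) and (14),

$$2\rho H_2(g(q_1)-g(z))+\|x_2-z\|^2+(w_1^2-Y)r_1^2\le\|x-z\|^2,\tag{16}$$

$$2H_2(g(q_3)-g(z))+\|x_3-z\|^2+w_2^2r_3^2\le\|x_2-z\|^2.\tag{17}$$

Let $u=\|x_2-q_1\|$ and $\omega=(w_2-1)r_3$. Taking $z=q_1$ in (14) gives $u^2\le(1+Y)r_1^2$. Taking $z=q_3$ in (17) gives $w_2r_3\le u+\|x_3-q_1\|+r_3$. Hence $\|x_3-q_1\|^2\ge\omega^2-2\omega u$.

Now take $z=q_1$ in (17), multiply by $\rho$, and use $2\rho\omega u\le\rho^2\omega^2+u^2$. We obtain

$$2\rho H_2(g(q_3)-g(q_1))+\rho w_2^2r_3^2+(\rho-\rho^2)\omega^2\le2(1+Y)r_1^2.$$

Add this to (16) and (17). Since $2+3Y\le w_1^2$, (11) follows with

$$w^2=(1+\rho)w_2^2+(\rho-\rho^2)(w_2-1)^2.$$

This gives the first part of (15). It also gives $w^2\ge(1+\rho)^2w_2^2(1-\vartheta)$, where

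$$\vartheta=\frac{2\rho^2+2\rho/w_2}{(1+\rho)^2}\le\frac34.$$

The second part follows from $\sqrt{1-\vartheta}\ge e^{-\vartheta}$ on $[0,3/4]$. ■

### B. Optimal Schedules

*Theorem 2:* There are absolute constants $C$ and $\tau_1$ with the following property. For every positive $\beta\in C^1$ and every horizon with $\tau\ge\tau_1$, there are admissible schedules with this $\beta$ such that, on all of $\mathcal C(L,D)$:

i) $g(p(t_1))-g^*\le CLD^2/\tau$, with $\lambda\equiv1/L$.

ii) $g(p(t_1))-g^*\le CLD^2/(\tau\ln\ln\tau)$, with $\lambda(t)\in\{0,1/L\}$.

*Proof:* Choose an integer $k$ with $2\log_2\tau\le2^k<4\log_2\tau$. Put

$$K=\tfrac18\ln\ln\tau,\qquad G=(\ln\tau)^{1/4},\qquad\theta=e^{-33}.$$

Let $\zeta=0$ in case i) and $\zeta=\theta/(7G)$ in case ii). Set $\zeta_i=\zeta$ for $i\ge k$ and $\zeta_i=0$ otherwise.

*1) The recursion.* Given $\mathcal B_0,\dots,\mathcal B_j$ with types $(H_0,w_0),\dots,(H_j,w_j)$, let $i=\max\{j-k,0\}$. Form $\mathcal B_{j+1}$ by prefixing $\mathcal B_j$, a total of $2^{j-i}$ times, with $\mathcal B_i$ followed by a jump of length $\zeta_iH_i$. The numbers $\mu_j=2^{-j}H_j$ obey

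$$\mu_0=\mu_1=8,\qquad\mu_{j+1}=\tfrac12\mu_j+\tfrac12(1+\zeta_i)\mu_i.$$

Subtracting consecutive equations shows by induction that $\mu_j$ is nondecreasing. Therefore

$$2H_j\le H_{j+1}\le4H_j,\qquad\mu_{j+k+1}\ge(1+\zeta/2)\mu_j\quad\text{for }j\ge k,\tag{18}$$

where the first pair of inequalities holds for all $j\ge0$.

*2) Validity.* We show by induction that all uses of Lemma 8 are valid and that $w_j\ge\theta H_j$ for $j\le2^k$.

In stage $j$, each composition has $\rho\le\min\{1,2^{1-(j-i)}\}$. By the first part of (15), its second block has parameter $w\ge\sqrt{H_j/2}\ge2^{1+j/2}$. A nonzero jump has length at least $8\zeta2^k\ge K^2/2$ for large $\tau$. By the induction hypothesis, its length is at most $w_i/(7G)$. So Lemma 8 applies.

By (15), stage $j$ decreases $\ln(w/H)$ by at most

$$8\cdot2^{-\min\{j,k\}}+2\cdot2^{-j/2}.$$

The sum over $j<2^k$ is less than $31$. Since $w_0/H_0=1/4$, the induction closes.

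*3) Duration.* Let $C_0\ge1$ be the duration of $\mathcal B_0$. The block $\mathcal B_j$ consists of $2^j$ copies of $\mathcal B_0$ and jumps of total length at most $H_j$.

In case i), take the largest $J$ with $C_02^J\le\tau$. Then $J\le2^k$ and $H_J\ge4\tau/C_0$.

In case ii), take the largest $J$ with $H_J\le K\tau/6$. By (18), $H_J>K\tau/24$, the index $J$ has order $\ln\tau$, and $J\le2^k$. Also,

$$\ln\mu_J\ge\Big\lfloor\frac{J-k}{k+1}\Big\rfloor\ln\Big(1+\frac\zeta2\Big).$$

The right side has order $(\ln\tau)^{3/4}/\ln\ln\tau$, so $\mu_J\ge C_0K$ for large $\tau$. The duration is then at most

$$C_0H_J/\mu_J+3H_J/K\le\tau/6+\tau/2<\tau.$$

In either case, lengthen the last stop so that the block ends at $\tau$. Taking $z=x^*$ in (11) gives

$$\|x^+-x^*\|\le1,\qquad\|R(x^+)\|\le1/(\theta H_J).\tag{19}$$

*4) Finite damping.* Replace each stop by an interval of the same length with $\lambda=1$ and a large constant damping $\bar\gamma$. Measuring time from its start,

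$$\dot x(t)=e^{-\bar\gamma t}\dot x(0)-\int_0^te^{-\bar\gamma(t-r)}R(x(r))\,dr.$$

Since $\|R(x)\|\le2\|x-x^*\|$, the displacement and the final velocity are $O(1/\bar\gamma)$ times the initial norm of $(x-x^*,\dot x)$. The constant depends only on the length of the stop. Runs and glides are Lipschitz maps of the state, with constants independent of the problem.

There are finitely many operations. Hence a single $\bar\gamma$ ensures $\|x(\tau)-x^+\|\le1/H_J$ on the whole class. By (19) and Lemma 1 i),

$$g(p(\tau))-g^*\le\|R(x(\tau))\|\,\|x(\tau)-x^*\|\le\frac{2(2+1/\theta)}{H_J}.$$

The bounds on $H_J$ from step 3 complete the proof. ■

*Remark 2:* The constants in Theorem 2 are very large, so the result identifies the optimal order and is not a practical tuning. For constant $\beta$, its schedules have $\gamma\ge0$. For increasing $\beta$, runs and glides have $\gamma=-\dot\beta/(2\beta)$ in the original time, which Definition 2 allows.

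## V. Conclusions

For admissible predetermined schedules and large $\tau$, the optimal worst-case value of $g(p(t_1))-g^*$ on $\mathcal C(L,D)$ is

$$\Theta\Big(\frac{LD^2}{\tau}\Big)\ \text{ for constant }\lambda,\qquad\Theta\Big(\frac{LD^2}{\tau\ln\ln\tau}\Big)\ \text{ for variable }\lambda.$$

Thus no such tuning transfers the rates of [4] for power scalings to the fixed-point scheme (1). The hard problems depend on the schedule and the horizon, and their dimension may grow with $\tau$. Fixed dimension, time-averaged outputs, state-dependent coefficients and extrapolated residuals as in [9] are not covered.

## References

[1] W. Su, S. Boyd, and E. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," in *Proc. NIPS*, 2014.

[2] H. Attouch, Z. Chbani, and H. Riahi, "Fast proximal methods via time scaling of damped inertial dynamics," *SIAM J. Optim.*, vol. 29, no. 3, 2019.

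[3] W. Krichene, A. Bayen, and P. Bartlett, "Accelerated mirror descent in continuous and discrete time," in *Proc. NIPS*, 2015.

[4] Y. Zhao, X. He, M. Zhou, and T. Huang, "Accelerated primal-dual projection neurodynamic approach with time scaling for linear and set constrained convex optimization problems," *IEEE/CAA J. Autom. Sinica*, vol. 11, no. 6, pp. 1485–1498, 2024.

[5] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differ. Equations*, vol. 30, no. 9, 1994.

[6] H. Attouch and F. Alvarez, "The heavy ball with friction dynamical system for convex constrained minimization problems," in *Optimization (Namur, 1998)*, Springer, 2000.

[7] X. He, T. Huang, J. Yu, C. Li, and C. Li, "An inertial projection neural network for solving variational inequalities," *IEEE Trans. Cybern.*, vol. 47, no. 3, 2017.

[8] R. I. Boţ and E. R. Csetnek, "Second order forward-backward dynamical systems for monotone inclusion problems," *SIAM J. Control Optim.*, vol. 54, no. 3, 2016.

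[9] I. K. Ozaslan and M. R. Jovanović, "Accelerated forward-backward and Douglas-Rachford splitting dynamics," arXiv:2407.20620, 2024.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[11] J. Ma and J. Zhang, "A lower bound for the heavy-ball method on smooth convex functions," arXiv:2609.08656, 2026.

[12] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[13] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032, 2026.

[14] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[15] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2024.

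[16] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," arXiv:2410.16249, 2024.

[17] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in *Proc. IEEE CDC*, 2013.
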